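\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\PA}{P_{\mathrm{A}}}
\newcommand{\PN}{P_{\mathrm{N}}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\Hr}{\mathrm{H}_{\mathrm{r}}}
\newcommand{\Efa}{E_{\mathrm{fa}}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\begin{document}
\title{Low Complexity Tests Attain All Achievable Error Exponents in Outlier Hypothesis Testing}
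\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether avoiding exhaustive search in outlier hypothesis testing must lower the error exponents, and show that it need not. Diao, Wang and Zhou (2025) gave fixed-length and sequential tests, for known and unknown numbers of outliers, that trade exponents for speed. We strengthen their results in all four settings. For $M$ sequences over a fixed alphabet, the exponent of \emph{any} fixed-length test with a known number of outliers is attained by comparing a constant number of candidate sets, found in $O(M)$ time, through a penalized likelihood. An explicit penalty attains the exponent of the test that knows both distributions, at finite $M$ and over an explicit range of distributions. With an unknown number of outliers, $O(M)$ candidates preserve the false alarm, false reject and Bayesian exponents of any test, and polynomially many preserve the misclassification exponent as well. For tests that treat alphabet symbols symmetrically, the first three exponents are preserved by a search that is polynomial in both $M$ and the alphabet size. Finally, we give sequential tests with linear cost per sample and optimal exponents under a bound on the expected stopping time.
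\end{abstract}

\section{Introduction}
In outlier hypothesis testing (OHT), one observes $M$ independent i.i.d. sequences over a finite alphabet. Fewer than half of them, the outliers, follow an anomalous distribution $\PA$, and the others follow a nominal distribution $\PN$. A test must name the outliers without knowing either distribution. The number of outliers may be known or unknown, and the sample size may be fixed or chosen by a stopping rule. This gives four settings.

Li, Nitinawarat and Veeravalli~\cite{li} analyzed fixed-length generalized likelihood (GL) tests. They also showed that when both distributions and the number of outliers are known, the best exponent is $2b$, where $b$ is the Bhattacharyya distance between $\PA$ and $\PN$. Zhou, Wei and Hero~\cite{zwh} gave an optimal test in the generalized Neyman--Pearson sense. Diao and Zhou~\cite{dz} found the optimal sequential exponent for a known number of outliers. All of these tests score every candidate set, and there can be exponentially many.

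Bu, Zou and Veeravalli~\cite{bu} replaced the search by clustering. Diao, Wang and Zhou~\cite[Theorems 1--4]{dwz} then obtained exponentially consistent low complexity tests in all four settings. Their tests compare two sequences at a time, and the proved exponents do not improve with more sequences. More recently, Geiger \emph{et al.}~\cite{geiger} attained $2b$ at low complexity when the number of outliers is known and is $o(M)$, and $M$ grows faster than the sample size. For fixed $M$, they obtained $2b$ only in the weaker sense of a typical exponent. We keep $M$ fixed and show that low complexity does not restrict the achievable exponents.

\subsection{Main Contributions}
Our main tool is a separation lemma (Lemma~\ref{lem:sep}). Outside an event of exponent $2b$, there is a subset of the alphabet that every outlier visits more often than every nominal sequence. Ranking the sequences once per subset therefore gives a short list containing the true set.

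For a known number of outliers, Theorem~\ref{th:fk} uses this list to match the exponent of an arbitrary test, for all pairs of distributions at once. It also gives an explicit test with exponent exactly $2b$ over an explicit range of pairs. Theorem~\ref{th:sk} attains the optimal sequential exponent at linear cost per sample.

For an unknown number of outliers, Theorem~\ref{th:fu} matches the exponents of an arbitrary test. It also gives an explicit test that has the optimal tradeoff between false alarm and false reject, together with the misclassification exponent of exhaustive GL search. Theorem~\ref{th:poly} removes the exponential dependence on the alphabet size for all tests that treat the symbols symmetrically. Theorem~\ref{th:su} gives a sequential test whose three exponents are simultaneously optimal.

Matching an \emph{arbitrary} test requires a penalty function of two distributions that is determined by that test. We count evaluations of this function separately and make no claim about their cost in general. For our explicit tests, the penalty is zero or is a convex program whose dimension does not depend on $M$.

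\subsection{Other Related Studies}
Low complexity tests have also been studied for continuous sequences~\cite{zhu} and for sequence matching~\cite{match}. Several of our ingredients come from elsewhere. Dasgupta \emph{et al.}~\cite{dfmr} approximate Euclidean $2$-means by single-coordinate cuts, using a coordinatewise cost argument related to the first step of our separation lemma. Comparing distributions through subsets of the alphabet is the idea behind Scheff\'e sets~\cite{dl}. Penalizing a likelihood by a target exponent is due to Feder, Levitan and Merhav~\cite{fm,lm}. Enumerating linearly separable partitions is standard in clustering~\cite{iki}. Our detection statistic is of Gutman's type~\cite{gutman}, and the coordinatewise median was used for OHT in~\cite{geiger}. Our stopping rules, which combine a minimal sample size with a vanishing threshold, and our sequential converses follow~\cite{hlw,dz}.

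\subsection*{Notation}
The alphabet $\cX$ has size $d\ge2$, logarithms are natural, and $[M]:=\{1,\ldots,M\}$. Bold letters denote $M$-tuples of distributions, and $\|\cdot\|_\infty$ is the largest absolute entry. Write $D(\bQ\|\bR):=\sum_iD(Q_i\|R_i)$ and $D(\cA\|\bR):=\inf_{\bQ\in\cA}D(\bQ\|\bR)$. Under $\bbP_\bR$, the sequences are independent and the $i$-th is i.i.d. with law $R_i$. The distance between two sets is the size of their symmetric difference. Running times count arithmetic operations, comparisons and logarithms, given the types of the sequences.

\section{Problem Formulation and Existing Results}
As in~\cite{li,bu}, the pair $P=(\PN,\PA)$ belongs to the set $\Pi$ of pairs of distinct distributions with full support. For $\cB\subset[M]$, the tuple $\bP_\cB$ equals $\PA$ on $\cB$ and $\PN$ elsewhere. Hypothesis $\rH_\cB$ states that the data follow $\bP_\cB$.

A test $\Phi$ is a family, indexed by $n$, of possibly randomized stopping times $\tau$ and decision rules. It is fixed-length if $\tau=n$. It satisfies the \emph{expected stopping time universality constraint} if $\bbE[\tau]\le n$ under every hypothesis and every $P\in\Pi$, for all large $n$. The exponent of probabilities $p_n$ is $\liminf_n-\frac1n\log p_n$.

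\subsection{Problem Formulation: Case of Known Number of Outliers}
Fix $1\le t<M/2$ and let $\cS(t)$ be the family of subsets of $[M]$ of size $t$. The test outputs $\rH_\cC$ for some $\cC\in\cS(t)$. Its misclassification exponent $E(\Phi|P)$ is the minimum over $\cB\in\cS(t)$ of the exponent of $\bbP_{\bP_\cB}\{\Phi\ne\rH_\cB\}$.

\subsection{Problem Formulation: Case of Unknown Number of Outliers}
Fix $1\le T<M/2$ and let $\cS:=\bigcup_{t\in[T]}\cS(t)$. The test outputs $\rH_\cC$ with $\cC\in\cS$, or the null hypothesis $\Hr$ that the data follow $\bP_\emptyset$. The misclassification, false reject and false alarm probabilities are
\[
\bbP_{\bP_\cB}\{\Phi\notin\{\rH_\cB,\Hr\}\},\qquad \bbP_{\bP_\cB}\{\Phi=\Hr\},\qquad \bbP_{\bP_\emptyset}\{\Phi\ne\Hr\}.
\]
Their exponents are $E_{\beta,t}(\Phi|P)$, $E_{\zeta,t}(\Phi|P)$ and $\Efa(\Phi|\PN)$, where the first two are minimized over $\cB\in\cS(t)$. The \emph{Bayesian exponent} is $\min\{E_{\beta,t},E_{\zeta,t}\}$. When $t$ is known, this term refers to $E(\Phi|P)$.

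\subsection{Existing Tests}
Let $U_\cC$ and $V_\cC$ be the averages of the $Q_i$ over $\cC$ and over its complement. Let $\bQ^\cC$ equal $U_\cC$ on $\cC$ and $V_\cC$ elsewhere, and put $\rG_\cC(\bQ):=D(\bQ\|\bQ^\cC)$. We allow $\cC=\emptyset$. Expanding the logarithms gives
\begin{equation}\label{eq:pyth}
D(\bQ\|\bP_\cC)=\rG_\cC(\bQ)+D(\bQ^\cC\|\bP_\cC).
\end{equation}
For an unknown positive number of outliers, the GL test of~\cite{li} minimizes $\rG_\cC$ over $\cC\in\cS$ at the observed types. Under $\cB\in\cS(t)$, it achieves the exponent
\begin{equation}\label{eq:gl}
E^{\rm GL}_t(P):=\min\{D(\bQ\|\bP_\cB):\ \rG_\cC(\bQ)\le\rG_\cB(\bQ)\text{ for some }\cC\in\cS\setminus\{\cB\}\}.
\end{equation}

The tests of~\cite{dwz} use a pairwise score $f$, either the KL divergence or $\mathrm{GJS}(U,V):=\min_R\{D(U\|R)+D(V\|R)\}$. Their guarantees involve
\begin{align*}
\eta(P_1,P_2)&:=\min_{f(Q_1,Q_2)\le f(Q_3,Q_2)}D(Q_1\|P_1)+D(Q_2\|P_2)+D(Q_3\|P_2),\\
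\Omega(P_1,P_2,\lambda)&:=\min_{f(Q_1,Q_2)\le\lambda}D(Q_1\|P_1)+D(Q_2\|P_2),\\
\Upsilon(P_1,\lambda)&:=\min_{f(Q_1,Q_2)\ge\lambda}D(Q_1\|P_1)+D(Q_2\|P_1).
\end{align*}
The fixed-length misclassification guarantees in~\cite{dwz} are at most $\eta(\PA,\PN)$. The sequential misclassification guarantees and both false reject guarantees are at most a value of $\Omega$. The false alarm guarantees are values of $\Upsilon(\PN,\cdot)$. Taking $Q_1=Q_3$ in $\eta$ and $Q_1=Q_2$ in $\Omega$ shows, by~\eqref{eq:F} below, that both are at most $2b$.

\section{Main Results for the Case of Known Number of Outliers}
\subsection{Preliminaries}
Let $b(U,V):=-\log\sum_x\sqrt{U(x)V(x)}$ and $b=b(P):=b(\PA,\PN)$. For $a,c\ge0$ with $a+c>0$, define
\begin{equation}\label{eq:F}
F(a,c):=\min_U\{aD(U\|\PA)+cD(U\|\PN)\}=-(a+c)\log\sum_x\PA(x)^{\frac a{a+c}}\PN(x)^{\frac c{a+c}}.
\end{equation}
Thus $F(1,1)=2b$ and $F(a,c)\ge2b\min\{a,c\}$. By the method of types~\cite[Ch.~11]{ct}, the tuple $\bQ$ of types of the first $k$ samples satisfies
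\begin{equation}\label{eq:types}
\bbP_\bR\{\bQ\in\cA\}\le(k+1)^{Md}e^{-kD(\cA\|\bR)}.
\end{equation}

For each nonempty proper subset $\cZ\subset\cX$, take the indices of the $t$ largest values among $Q_1(\cZ),\ldots,Q_M(\cZ)$, breaking ties arbitrarily. Let $\cL_t(\bQ)$ be the resulting list of at most $2^d-2$ sets.

\begin{lemma}[Separation]\label{lem:sep}
Let $P\in\Pi$ and $\cB\in\cS(t)$. If $D(\bQ\|\bP_\cB)<2b$, then some $\cZ\subset\cX$ satisfies
\begin{equation}\label{eq:sep}
\min_{i\in\cB}Q_i(\cZ)>\max_{j\notin\cB}Q_j(\cZ),
\end{equation}
and hence $\cB\in\cL_t(\bQ)$. Moreover, for every $n$, the types $\bQ$ of $n$ samples satisfy
\begin{equation}\label{eq:finite}
\bbP_{\bP_\cB}\{\cB\notin\cL_t(\bQ)\}\le\big(t(M-t)(n+1)^2\big)^de^{-2nb}.
\end{equation}
\end{lemma}
Lemma~\ref{lem:sep} is proved in Appendix~\ref{app:sep}. Unlike the prefactor in~\eqref{eq:types}, the one in~\eqref{eq:finite} is polynomial in $M$.

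\subsection{Low Complexity Fixed-length Test}
\subsubsection{Test Design and Asymptotic Intuition}
Given target exponents $e_t:\Pi\to[0,\infty]$, define the penalty
\[
\psi(t,U,V):=\inf_{P\in\Pi}\{tD(U\|\PA)+(M-t)D(V\|\PN)-e_t(P)\}
\]
and the score
\begin{equation}\label{eq:score}
s_\cC(\bQ):=\rG_\cC(\bQ)+\psi(|\cC|,U_\cC,V_\cC)=\inf_{P\in\Pi}\{D(\bQ\|\bP_\cC)-e_{|\cC|}(P)\}.
\end{equation}
The last equality follows from~\eqref{eq:pyth}. The target $e_t\equiv0$ gives $\psi\equiv0$.

\begin{algorithm}[ht]
\caption{Fixed-length test $\Phi_1$ with known number of outliers}\label{alg:fk}
\begin{algorithmic}[1]
\Require Types $\bQ$ of $n$ samples, the number $t$ and a target $e_t$
\State Form the list $\cL_t(\bQ)$
\State \Return $\rH_\cC$ for a set $\cC\in\cL_t(\bQ)$ that minimizes $s_\cC(\bQ)$
\end{algorithmic}
\end{algorithm}

With linear-time selection~\cite{blum}, Algorithm~\ref{alg:fk} uses $O(d2^dM)$ operations and fewer than $2^d$ evaluations of $\psi$, for every $n$. On a binary alphabet, it compares just two sets. No test has an exponent above $2b$, and the list fails with exponent at least $2b$. Discarding the other candidates should therefore be harmless.

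\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{th:fk}
Let $1\le t<M/2$.
\begin{enumerate}
\item[(i)] Let $\Phi$ be any fixed-length test. With $e_t=E(\Phi|\cdot)$, Algorithm~\ref{alg:fk} satisfies $E(\Phi_1|P)\ge E(\Phi|P)$ for all $P\in\Pi$.
\item[(ii)] Suppose $t(M-2t)>M$ and set
\[
b_0:=\min\Big\{\log\frac{t(M-2t)}M,\ \frac14\log(M-2t+1)\Big\}.
\]
With $e_t(P)=2\min\{b(P),b_0\}$, Algorithm~\ref{alg:fk} satisfies $E(\Phi_1|P)\ge e_t(P)$ for all $P\in\Pi$. In particular, it attains the largest possible exponent $2b(P)$ whenever $b(P)\le b_0$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:fk} contains the proof. Two comments follow.

Firstly, consider the example in~\cite{dwz} with $M=10$, $t=3$, $\PN=\mathrm{Bern}(0.23)$ and $\PA=\mathrm{Bern}(0.3)$. Here $b_0=\log1.2$, and part (ii) gives the optimal exponent $2b\approx0.0063$. The Bernoulli parameters $(0.29,0.255,0.22)$ are feasible in $\eta(\PA,\PN)$ for both choices of $f$, so the guarantee of~\cite[Theorem 1]{dwz} is below $0.0023$.

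Secondly, the penalty in part (ii) is a convex program in the $2d$ variables $u=\log\PA$ and $v=\log\PN$. Its objective is an affine function plus $2\max\{\log\sum_xe^{(u(x)+v(x))/2},-b_0\}$. The constraints may be relaxed to $\sum_xe^{u(x)}\le1$ and $\sum_xe^{v(x)}\le1$, because adding a positive constant to $u$ or $v$ cannot increase the objective.

\subsection{Low Complexity Sequential Test}
\subsubsection{Test Design and Asymptotic Intuition}
Given the types $\bQ$ at time $k$, let $\mu(x)$ be the $\lceil M/2\rceil$-th smallest of $Q_1(x),\ldots,Q_M(x)$. Define
\begin{equation}\label{eq:r}
r_i:=\|Q_i-\mu\|_\infty,\qquad \epsilon_k:=\sqrt{\frac{\log(2Mdk(k+1))}{2k}}.
\end{equation}
Algorithm~\ref{alg:sk} proposes one set at each time, using $O(Md)$ operations. It stops only if both resulting groups are nearly homogeneous. A poor proposal thus delays the decision, and an error requires all $M$ sequences to fit a wrong hypothesis.

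\begin{algorithm}[ht]
\caption{Sequential test $\Phi_2$ with known number of outliers}\label{alg:sk}
\begin{algorithmic}[1]
\For{$k=n-1,n,\ldots$}
\State Update the types $\bQ$ and let $\cC$ index the $t$ largest values $r_i$
\State \textbf{if} $\|\bQ-\bQ^\cC\|_\infty\le6\epsilon_k$ \textbf{then return} $\tau=k$ and $\rH_\cC$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{th:sk}
Algorithm~\ref{alg:sk} has $\bbE[\tau]\le n$ for every $n\ge2$, every hypothesis and every $P\in\Pi$, and
\begin{equation}\label{eq:ld}
E(\Phi_2|P)=\min_{h\in[t]}\{F(t-h,h)+F(h,M-t-h)\}.
\end{equation}
No test that satisfies the expected stopping time universality constraint and has vanishing error for all pairs achieves a larger exponent at any pair.
\end{theorem}
The proof is in Appendix~\ref{app:sk}. The value~\eqref{eq:ld} and its optimality are due to Diao and Zhou~\cite{dz}, whose test is exhaustive. Our contribution is to attain it at linear cost.

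The value~\eqref{eq:ld} is always at least $2b$, and it is at least $4b$ when $t\ge2$ and $M-2t\ge2$. The guarantee of~\cite[Theorem 2]{dwz} is at most $2b$. Moreover, the stopping time bound there requires a threshold below the unknown number $f(\PA,\PN)$, while Algorithm~\ref{alg:sk} has no such parameter.

\section{Main Results for the Case of Unknown Number of Outliers}
\subsection{Low Complexity Fixed-length Test}
\subsubsection{Test Design and Asymptotic Intuition}
Given a false alarm target $e_0(\PN)$, define $s_\emptyset$ by the last expression in~\eqref{eq:score}. It equals $\rG_\emptyset$ plus a penalty that depends only on the average type. For $\cC\ne\emptyset$, a negative score $s_\cC$ means that the targets allow only the decisions $\rH_\cC$ and $\Hr$. Two negative scores therefore force $\Hr$.

\begin{algorithm}[ht]
\caption{Fixed-length test $\Phi_3$ with unknown number of outliers}\label{alg:fu}
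\begin{algorithmic}[1]
\Require Types $\bQ$ of $n$ samples and targets $e_0,e_1,\ldots,e_T$
\State Form $\cL=\bigcup_{t\in[T]}\cL_t(\bQ)$
\State \textbf{if} $s_\emptyset(\bQ)<0$, or two distinct sets in $\cL$ have negative scores, \textbf{then return} $\Hr$
\State \Return $\rH_\cC$ for a set $\cC\in\cL$ that minimizes $s_\cC(\bQ)$
\end{algorithmic}
\end{algorithm}

For each $\cZ$, the candidates are prefixes of one sorted order. Prefix sums give their averages $U_\cC$ and $V_\cC$. We have $\rG_\cC=|\cC|H(U_\cC)+(M-|\cC|)H(V_\cC)-\sum_iH(Q_i)$, where $H$ is entropy. Hence Algorithm~\ref{alg:fu} uses $O(2^dM(d+\log M))$ operations and at most $2^dT$ penalty evaluations.

\subsubsection{Theoretical Results and Discussions}
For $\lambda>0$ and $\cB\in\cS(t)$, define
\[
\Lambda_t(P,\lambda):=\min\{D(\bQ\|\bP_\cB):\ \rG_\emptyset(\bQ)\le\lambda\}.
\]
\begin{theorem}\label{th:fu}
The following hold for all $t\in[T]$ and $P\in\Pi$.
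\begin{enumerate}
\item[(i)] With $s_\emptyset=\rG_\emptyset-\lambda$ and $s_\cC=\rG_\cC$ for $\cC\in\cS$, Algorithm~\ref{alg:fu} satisfies
\[
\Efa\ge\lambda,\qquad E_{\zeta,t}=\Lambda_t(P,\lambda),\qquad E_{\beta,t}\ge E^{\rm GL}_t(P).
\]
Conversely, suppose a fixed-length or sequential test satisfies the expected stopping time universality constraint and has $\Efa\ge\lambda$ for all $\PN$. Then $E_{\zeta,t}\le\Lambda_t(P,\lambda)$.
\item[(ii)] Let $\Phi$ be any fixed-length test. With $e_0=\Efa(\Phi|\cdot)$ and $e_t=\min\{E_{\beta,t}(\Phi|\cdot),2b\}$,
\[
\Efa(\Phi_3|\PN)\ge\Efa(\Phi|\PN),\qquad E_{\zeta,t}(\Phi_3|P)\ge E_{\zeta,t}(\Phi|P),\qquad E_{\beta,t}(\Phi_3|P)\ge e_t(P).
\]
The Bayesian exponent of $\Phi_3$ is at least that of $\Phi$.
\item[(iii)] For fixed $d$, there is a list computable in time $M^{O(d)}$ with which (ii) holds for $e_t=E_{\beta,t}(\Phi|\cdot)$. All three exponents of $\Phi$ are then preserved.
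\end{enumerate}
\end{theorem}
The proof appears in Appendix~\ref{app:fu}. Part (iii) is needed only for tests that reject ambiguous data to push the misclassification exponent above $2b$, such as the test of~\cite{zwh}.

To compare part (i) with~\cite[Theorem 3]{dwz}, take $f=\mathrm{GJS}$, so that both tests guarantee false alarm exponent $\lambda$ for all $\PN$. Appendix~\ref{app:fu} shows that $\Lambda_t$ has a minimizer equal to some $U$ on $\cB$ and some $V$ elsewhere. For this tuple, $\rG_\emptyset\ge t\,\mathrm{GJS}(U,V)$ and $D(\bQ\|\bP_\cB)\ge tD(U\|\PA)+tD(V\|\PN)$. Therefore
\[
\Lambda_t(P,\lambda)\ge t\,\Omega(\PA,\PN,\lambda/t)\ge t\,\Omega(\PA,\PN,\lambda),
\]
so the false reject guarantee is multiplied by at least $t$.

We next turn to large alphabets. The exponential list size in Lemma~\ref{lem:sep} cannot be avoided. Indeed, let $\cX=[M]$ and let $Q_i$ be the point mass at $i$. As $\PA$ and $\PN$ approach the uniform distributions on $\cB$ and its complement, $D(\bQ\|\bP_\cB)$ stays bounded while $b\to\infty$. A list with the property in the lemma must therefore contain all $\binom dt$ sets.

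However, only a test that favors particular symbols can exploit such data. Call a function of $P$ \emph{label-invariant} if it is unchanged when the same permutation of $\cX$ is applied to $\PN$ and $\PA$. Call a test label-invariant if its exponents are. The GL tests, the test of~\cite{zwh} and the KL and GJS tests of~\cite{bu,dwz} all have this property.

\begin{theorem}\label{th:poly}
There are lists $\cL^*_t(\bQ)$, computable in $(Md)^{O(1)}$ operations, such that the following hold when they replace $\cL_t(\bQ)$.
\begin{enumerate}
\item[(i)] Theorem~\ref{th:fk}(ii) and Theorem~\ref{th:fu}(i) remain true.
\item[(ii)] Theorem~\ref{th:fk}(i) remains true for every label-invariant test.
\item[(iii)] For every label-invariant fixed-length test $\Phi$ with an unknown number of outliers, there are targets with which the false alarm, false reject and Bayesian exponents of Algorithm~\ref{alg:fu} are at least those of $\Phi$, for all $t$ and $P$.
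\end{enumerate}
\end{theorem}
Appendix~\ref{app:poly} gives the construction. The polynomial has an absolute but large degree, so this theorem establishes polynomial complexity without providing a practical algorithm.

\subsection{Low Complexity Sequential Test}
\subsubsection{Test Design and Asymptotic Intuition}
Let $\Theta$ be a relatively open set of $M$-tuples that is invariant under reordering and contains no tuple with all entries equal. It describes the configurations that should raise an alarm. Algorithm~\ref{alg:su} uses~\eqref{eq:r} and has two modes, which differ when the data split into two homogeneous groups outside $\Theta$. The \emph{waiting} mode then continues sampling, and the \emph{forced} mode declares $\Hr$. Each step takes $O(Md)$ operations and one membership check for $\Theta$. For both choices of $\Theta$ below, that check costs $O(d)$.

\begin{algorithm}[ht]
\caption{Sequential test $\Phi_4$ with unknown number of outliers}\label{alg:su}
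\begin{algorithmic}[1]
\For{$k=n-1,n,\ldots$}
\State Update the types $\bQ$ and set $\cC=\{i:r_i>2\epsilon_k\}$
\If{$|\cC|\le T$ and $\|\bQ-\bQ^\cC\|_\infty\le6\epsilon_k$}
\State \textbf{if} $\bQ^\cC\in\Theta$ \textbf{then return} $\tau=k$ and $\rH_\cC$
\State \textbf{if} $\cC=\emptyset$ or the mode is forced \textbf{then return} $\tau=k$ and $\Hr$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
Let $\cW_\cC:=\{\bQ:\bQ=\bQ^\cC\}$. For $\cB\in\cS(t)$, define
\[
\Efa^*:=\min_{\cC\in\cS}D(\cW_\cC\cap\Theta\|\bP_\emptyset),\qquad
E^*_{\beta,t}:=\min_{\cC\in\cS\setminus\{\cB\}}D(\cW_\cC\cap\Theta\|\bP_\cB).
\]
Say that a test is \emph{reliable} at a data law if, under that law, its error probability vanishes and $\bbE[\tau]\le n$ for all large $n$.

\begin{theorem}\label{th:su}
We have $E^*_{\beta,t}\ge2b$, and the following hold.
\begin{enumerate}
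\item[(i)] In waiting mode, Algorithm~\ref{alg:su} is reliable at every $\bP_\emptyset$ and every $\bP_\cB\in\Theta$. Under these laws,
\[
\Efa=\Efa^*,\qquad E_{\zeta,t}=F(t,M-t),\qquad E_{\beta,t}=E^*_{\beta,t}.
\]
No test that is reliable at all these laws exceeds any of the three values.
\item[(ii)] In forced mode with $\Theta=\{\rG_\emptyset>\lambda\}$ and $\lambda>0$, Algorithm~\ref{alg:su} has $\bbE[\tau]\le n$ for every $n\ge2$, every hypothesis and every $P\in\Pi$. Moreover,
\[
\Efa\ge\lambda,\qquad E_{\zeta,t}=\Lambda_t(P,\lambda),\qquad E_{\beta,t}=E^*_{\beta,t}.
\]
The false reject exponent meets the converse in Theorem~\ref{th:fu}(i). The misclassification exponent is optimal among tests that are reliable at every $\bP_\cB\in\Theta$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:su}. The theorem has two consequences.

Firstly, take $\Theta=\{\max_{i,j}f(Q_i,Q_j)>\lambda_2\}$, which is open because $f$ is lower semicontinuous. Part (i) then covers every pair in $\Pi$ allowed by~\cite[Theorem 4]{dwz}, and $\Efa^*\ge\Upsilon(\PN,\lambda_2)$. The false reject exponent is at least $2tb$ and the misclassification exponent is at least $2b$. Both of these guarantees are at most $2b$ in~\cite{dwz}.

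Secondly, suppose that the stopping time must be controlled for \emph{all} pairs. Then, for a common false alarm guarantee $\lambda$, sequential tests have no better false reject exponent than fixed-length tests. Any benefit of sequentiality lies in the misclassification exponent.

\section{Conclusion}
We showed that exhaustive search is unnecessary for the error exponents of OHT. For fixed-length tests, a short list contains the true outlier set except on an event whose exponent no Bayesian exponent can exceed. For sequential tests, it suffices to verify one proposal per sample. Two questions remain open. One is whether the degree in Theorem~\ref{th:poly} can be made small. The other is whether Theorem~\ref{th:fu}(iii) holds with nearly linear complexity in $M$.

\appendix
\subsection{Proof of Lemma~\ref{lem:sep} (Separation)}\label{app:sep}
Let $\phi(q,p):=q\log(q/p)-q+p$. This function is nonnegative and convex in $q$, and $D(U\|V)=\sum_x\phi(U(x),V(x))$. Hence
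\[
\Gamma:=\sum_x\Big[\max_{i\in\cB}\phi(Q_i(x),\PA(x))+\max_{j\notin\cB}\phi(Q_j(x),\PN(x))\Big]\le D(\bQ\|\bP_\cB).
\]
Suppose that~\eqref{eq:sep} fails for every $\cZ\subseteq\cX$. We show that $\Gamma\ge2b$.

Failure for $\{x\}$ and for $\cX\setminus\{x\}$ means that the intervals spanned by $\{Q_i(x)\}_{i\in\cB}$ and $\{Q_j(x)\}_{j\notin\cB}$ intersect. Both therefore contain
\[
u(x):=\min\Big\{\max_{i\in\cB}Q_i(x),\ \max_{j\notin\cB}Q_j(x)\Big\}.
\]
Next let $\cZ:=\{x:\max_{i\in\cB}Q_i(x)\ge\max_{j\notin\cB}Q_j(x)\}$. Failure for $\cZ$ gives $i\in\cB$ and $j\notin\cB$ with $Q_i(\cZ)\le Q_j(\cZ)$. Since $u\ge Q_j$ on $\cZ$ and $u\ge Q_i$ off $\cZ$,
\[
\sigma:=\sum_xu(x)\ge Q_j(\cZ)+1-Q_i(\cZ)\ge1.
\]
Convexity of $\phi$ and the log-sum inequality now give
\begin{align*}
\Gamma&\ge\sum_x\big[\phi(u(x),\PA(x))+\phi(u(x),\PN(x))\big]
=2\sum_xu(x)\log\frac{u(x)}{\sqrt{\PA(x)\PN(x)}}-2\sigma+2\\
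&\ge2\sigma\log(\sigma e^b)-2\sigma+2=2\sigma b+2\phi(\sigma,1)\ge2b.
\end{align*}
This proves the first assertion.

For~\eqref{eq:finite}, it suffices to bound the probability that $\Gamma\ge2b$. Fix the $2d$ maximizing indices in $\Gamma$ and the values of the corresponding type entries. There are at most $(t(M-t)(n+1)^2)^d$ choices. Consider a sequence with law $R$ whose frequencies $q(x)$ are prescribed on a set $\cY$. Merge the symbols outside $\cY$ and apply the type class bound. The prescription then has probability at most $\exp(-n\sum_{x\in\cY}\phi(q(x),R(x)))$. By independence of the sequences, each choice with $\Gamma\ge2b$ has probability at most $e^{-2nb}$. A union bound proves~\eqref{eq:finite}.

\subsection{A Converse Lemma}\label{app:conv}
Fix a test $\Phi$ and a tuple $\bQ$. Call a set $\cF$ of decisions \emph{excluded at $\bQ$} if either $\bbP_\bQ\{\Phi\in\cF\}\to0$, or there is a tuple $\bR$ with full support such that the exponent of $\bbP_\bR\{\Phi\in\cF\}$ exceeds $D(\bQ\|\bR)$.

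\begin{lemma}\label{lem:conv}
If $\bbE_\bQ[\tau]\le n$ for all large $n$, then the sets excluded at $\bQ$ do not cover all decisions.
\end{lemma}
\begin{proof}
Let $\delta>0$ and $N:=\lceil(1+\delta)n\rceil$, and suppose $\cF$ is excluded through $\bR$. By the law of large numbers, the log-likelihood ratio of $\bQ$ to $\bR$ on $N$ samples is at most $N(D(\bQ\|\bR)+\delta)$ with $\bbP_\bQ$-probability tending to one. Thus
\[
\bbP_\bQ\{\Phi\in\cF,\ \tau\le N\}\le e^{N(D(\bQ\|\bR)+\delta)}\bbP_\bR\{\Phi\in\cF\}+o(1).
\]
There are finitely many sets of decisions. Hence, for small $\delta$, the left side vanishes for every excluded set of either kind. If these sets covered all decisions, then $\bbP_\bQ\{\tau\le N\}\to0$. This contradicts Markov's inequality, which gives $\bbP_\bQ\{\tau>N\}\le1/(1+\delta)$.
\end{proof}

We will use the consequence that \emph{the Bayesian exponent of a fixed-length test is at most $2b$.} To see this, let $\cB'$ arise from $\cB$ by exchanging $i\in\cB$ with $j\notin\cB$. Let $\bQ$ agree with $\bP_\cB$ except that $Q_i=Q_j\propto\sqrt{\PA\PN}$. Then $D(\bQ\|\bP_\cB)=D(\bQ\|\bP_{\cB'})=2b$. A larger Bayesian exponent would exclude the complements of both $\{\rH_\cB\}$ and $\{\rH_{\cB'}\}$, and these cover all decisions.

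\subsection{Proof of Theorem~\ref{th:fk} (Fixed-length Test with Known Number of Outliers)}\label{app:fk}
In both parts, $e_t\le2b$. We show below that for every $\bQ$, at most one set in $\cS(t)$ has a negative score. This suffices. Indeed, if $D(\bQ\|\bP_\cB)<e_t(P)$, then $s_\cB<0$, and $\cB\in\cL_t(\bQ)$ by Lemma~\ref{lem:sep}. The output is then $\rH_\cB$, so~\eqref{eq:types} gives $E(\Phi_1|P)\ge e_t(P)$.

\subsubsection{Part (i)}
If $s_\cC(\bQ)<0$, then the complement of $\{\rH_\cC\}$ is excluded at $\bQ$ for the test $\Phi$. By Lemma~\ref{lem:conv}, this cannot hold for two distinct sets.

\subsubsection{Part (ii)}
Let $\theta(U,V)\in[0,\pi/2]$ be the angle between the unit vectors $\sqrt U$ and $\sqrt V$. It is a metric, and
\begin{equation}\label{eq:angle}
b(U,V)=-\log\cos\theta(U,V)\ge\theta(U,V)^2/2.
\end{equation}
Take distinct $\cB,\cC\in\cS(t)$ and pairs $P=(N,A)$ and $P'=(N',A')$. Put $g:=\min\{b(P),b_0\}$ and $g':=\min\{b(P'),b_0\}$. Let $a:=|\cB\cap\cC|$, $h:=t-a\ge1$ and $c:=M-2t+a$. Applying $D(Q\|U)+D(Q\|V)\ge2b(U,V)$ to each sequence gives $D(\bQ\|\bP_\cB)+D(\bQ\|\bP'_\cC)\ge2L$, where
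\[
L:=a\,b(A,A')+h\,b(A,N')+h\,b(A',N)+c\,b(N,N').
\]
It remains to show that $L\ge g+g'$, since $s_\cB$ and $s_\cC$ then cannot both be negative.

\emph{Case $a\ge1$.} Here $ac\ge M-2t+1\ge e^{4b_0}$. Let $\rho:=\cos\theta$ and $\kappa:=\sin\theta(A,A')\sin\theta(N,N')$. The Binet--Cauchy identity and the Cauchy--Schwarz inequality give
\[
|\rho(A,N)\rho(A',N')-\rho(A,N')\rho(A',N)|=\big|\big\langle\sqrt A\wedge\sqrt{A'},\sqrt N\wedge\sqrt{N'}\big\rangle\big|\le\kappa.
\]
Thus $\rho(A,N')\rho(A',N)\le e^{-g-g'}+\kappa$. Using $\log(1+y)\le y$ and $g+g'\le2b_0$, we obtain
\[
b(A,N')+b(A',N)\ge g+g'-e^{2b_0}\kappa.
\]
By~\eqref{eq:angle} and the arithmetic--geometric mean inequality, $a\,b(A,A')+c\,b(N,N')\ge\sqrt{ac}\,\kappa\ge e^{2b_0}\kappa$. Adding the two bounds proves $L\ge g+g'$.

\emph{Case $a=0$.} Here $h=t$ and $1/t+2/c=M/(t(M-2t))\le e^{-b_0}$. By~\eqref{eq:angle}, the Cauchy--Schwarz inequality and the triangle inequality,
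\[
t\,b(A,N')+\frac c2\,b(N',N)\ge\frac{\theta(A,N)^2}{2(1/t+2/c)}\ge e^{b_0}\big(1-e^{-b(P)}\big)\ge e^g-1\ge g.
\]
The second step uses $\theta^2/2\ge1-\cos\theta$. Exchanging $P$ and $P'$ bounds the rest of $L$ below by $g'$.

\subsection{Proof of Theorem~\ref{th:sk} (Sequential Test with Known Number of Outliers)}\label{app:sk}
\subsubsection{Expected Stopping Time}
Under $\bP_\cB$, call time $k$ \emph{typical} if $\|\bQ-\bP_\cB\|_\infty\le\epsilon_k$. By Hoeffding's inequality, this fails with probability at most $2Mde^{-2k\epsilon_k^2}=1/(k(k+1))$.

Nominal sequences form a strict majority, so each $\mu(x)$ lies in the range of the nominal values $Q_j(x)$. At a typical time, therefore, $\|\mu-\PN\|_\infty\le\epsilon_k$ and $r_j\le2\epsilon_k$ for $j\notin\cB$. If $\|\PA-\PN\|_\infty>4\epsilon_k$, then $r_i>2\epsilon_k$ for $i\in\cB$. Thus $\cC=\cB$ and $\|\bQ-\bQ^\cC\|_\infty\le2\epsilon_k$. Otherwise any two types are within $6\epsilon_k$, and every $\cC$ passes the stopping rule. The test thus stops by the first typical time $k\ge n-1$, and
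\begin{equation}\label{eq:tau}
\bbE[\tau]\le n-1+\sum_{k\ge n-1}\frac1{k(k+1)}=n-1+\frac1{n-1}\le n.
\end{equation}

\subsubsection{Misclassification Exponent}
If $\bR$ has full support, then $D(\cdot\|\bR)$ is uniformly continuous. Since $\epsilon_k\to0$, summing~\eqref{eq:types} over $k$ shows that for every set $\cA$,
\begin{equation}\label{eq:near}
\bbP_\bR\{\exists\,k\ge n-1:\ \text{the types at time $k$ are within $6\epsilon_k$ of }\cA\}
\quad\text{has exponent at least }D(\cA\|\bR).
\end{equation}
The output $\rH_\cC$ implies this event for $\cA=\cW_\cC=\{\bQ:\bQ=\bQ^\cC\}$. If $|\cC\setminus\cB|=h$, then $D(\cW_\cC\|\bP_\cB)=F(t-h,h)+F(h,M-t-h)$. A union bound over $\cC\ne\cB$ gives the lower bound in~\eqref{eq:ld}.

For the converse, take $\cC\ne\cB$ and $P'\in\Pi$. The complement of $\{\rH_\cC\}$ is excluded at $\bP'_\cC$, because the error vanishes there. By Lemma~\ref{lem:conv}, the complement of $\{\rH_\cB\}$ is not excluded. Hence $E(\Phi|P)\le D(\bP'_\cC\|\bP_\cB)$. The tuples $\bP'_\cC$ are dense in $\cW_\cC$, which gives the upper bound.

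\subsection{Proof of Theorem~\ref{th:fu} (Fixed-length Test with Unknown Number of Outliers)}\label{app:fu}
\subsubsection{Part (i)}
An alarm requires $D(\bQ\|\bP_\emptyset)\ge\rG_\emptyset(\bQ)\ge\lambda$. A rejection requires $\rG_\emptyset(\bQ)<\lambda$, so $D(\bQ\|\bP_\cB)\ge\Lambda_t(P,\lambda)$. A misclassification requires either $\cB\notin\cL$ or the event in~\eqref{eq:gl}. The GL test achieves $E^{\rm GL}_t$ without rejecting, so $E_t^{\rm GL}\le2b$ by Appendix~\ref{app:conv}. Lemma~\ref{lem:sep} and~\eqref{eq:types} now give the three lower bounds.

For the converse, let $\bQ=\bP'_\cB$ with $P'\in\Pi$ and $\rG_\emptyset(\bQ)<\lambda$. The set of non-null decisions is excluded at $\bQ$ through the null law $\bQ^\emptyset$. By Lemma~\ref{lem:conv}, $E_{\zeta,t}\le D(\bQ\|\bP_\cB)$.

It remains to approximate a minimizer of $\Lambda_t$ by such tuples. Both $\rG_\emptyset$ and $D(\cdot\|\bP_\cB)$ are convex, and both are invariant under permutations that preserve $\cB$. Averaging therefore gives a minimizer in $\cW_\cB$. Mixing it slightly with the tuple of uniform distributions gives full support and $\rG_\emptyset<\lambda$. A further small perturbation makes its two distributions distinct. Continuity completes the argument.

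\subsubsection{Part (ii)}
An alarm requires $s_\emptyset\ge0$, and hence $D(\bQ\|\bP_\emptyset)\ge\Efa(\Phi|\PN)$.

Suppose $\Phi_3$ rejects at $\bQ$. If $s_\emptyset<0$, the set of non-null decisions of $\Phi$ is excluded at $\bQ$. If $s_\cC,s_{\cC'}<0$ with $\cC\ne\cC'$, the complements of $\{\rH_\cC,\Hr\}$ and $\{\rH_{\cC'},\Hr\}$ are excluded, and they cover the non-null decisions. In either case, Lemma~\ref{lem:conv} shows that $\{\Hr\}$ is not excluded. Thus $D(\bQ\|\bP_\cB)\ge E_{\zeta,t}(\Phi|P)$ for all $\cB\in\cS(t)$ and all $P$.

Finally, if $D(\bQ\|\bP_\cB)<e_t(P)$, then $\cB\in\cL$ and $s_\cB<0$. The output is then $\rH_\cB$ or $\Hr$. The three bounds follow from~\eqref{eq:types}. The Bayesian exponent of $\Phi$ is at most $2b$, so it is preserved too.

\subsubsection{Part (iii)}
Consider the hyperplanes $\{\ell\in\mathbb R^d:\langle Q_i-Q_j,\ell\rangle=0\}$ with $Q_i\ne Q_j$. For fixed $d$, an arrangement of $K$ hyperplanes in $\mathbb R^d$ can be constructed in $O(K^d)$ time~\cite{eos}, and here $K\le M^2$. Each open cell orders the indices by decreasing $\langle Q_i,\ell\rangle$, with equal types ordered by index. For each cell and each $t\le T$, put two sets in the list. The first, $\cC_1$, consists of the first $t$ indices. The second, $\cC_2$, replaces the $t$-th index by the $(t+1)$-th.

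Only the misclassification argument in part (ii) used the list. So suppose $D(\bQ\|\bP_\cB)<e_t(P)$, and let $\ell:=\log(\PA/\PN)$. Then
\[
D(\bQ\|\bP_\cC)=D(\bQ\|\bP_\emptyset)-\sum_{i\in\cC}\langle Q_i,\ell\rangle.
\]
Take a cell whose closure contains $\ell$. Its set $\cC_1$ minimizes this expression over $\cS(t)$, and $\cC_2$ minimizes it over $\cS(t)\setminus\{\cC_1\}$. Either $\cB=\cC_1$ is in the list and has a negative score, or both $\cC_1$ and $\cC_2$ have negative scores. The output is again $\rH_\cB$ or $\Hr$.

\subsection{Proof of Theorem~\ref{th:poly} (Large Alphabets)}\label{app:poly}
\subsubsection{An Upper Bound for Label-invariant Exponents}
Fix $P$ and let $\cZ:=\{x:\PA(x)>\PN(x)\}$. For $x\in\cZ$ and $y\in\cZ^c$, define
\begin{align*}
I_{\rm A}(x)&:=-\log\PA(x)-(t-1)\log\PA(\cZ\setminus\{x\}),\\
I_{\rm N}(y)&:=-\log\PN(y)-(M-t-1)\log\PN(\cZ^c\setminus\{y\}),
\end{align*}
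with $0\log0=0$. Put
\[
e^*_t(P):=\min\Big\{2b,\ \min_{x\in\cZ}I_{\rm A}(x)+\min_{y\in\cZ^c}I_{\rm N}(y)\Big\}.
\]
We claim that any label-invariant lower bound on the Bayesian exponent of a fixed-length test is at most $e_t^*$. The bound $2b$ was proved in Appendix~\ref{app:conv}.

Suppose $I_{\rm A}(x)+I_{\rm N}(y)$ is finite, and pick $i\in\cB$ and $j\notin\cB$. Let $Q_i$ and $Q_j$ be the point masses at $x$ and $y$. Give the other outliers the law $\PA(\cdot\,|\,\cZ\setminus\{x\})$ and the other nominal sequences the law $\PN(\cdot\,|\,\cZ^c\setminus\{y\})$. Obtain $\cB'$ from $\cB$ by exchanging $i$ and $j$, and $P'$ from $P$ by exchanging $x$ and $y$. Then
\[
D(\bQ\|\bP_\cB)=D(\bQ\|\bP'_{\cB'})=I_{\rm A}(x)+I_{\rm N}(y).
\]
By Lemma~\ref{lem:conv}, the Bayesian exponent cannot exceed this value at both $P$ and $P'$. This proves the claim.

It now suffices to construct lists with the property
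\begin{equation}\label{eq:star}
D(\bQ\|\bP_\cB)<e^*_t(P)\quad\Longrightarrow\quad\cB\in\cL^*_t(\bQ).
\end{equation}
Indeed, the claim applies to $2\min\{b,b_0\}$, to $E_t^{\rm GL}$, and to the Bayesian exponent of a label-invariant test. The proofs of Theorem~\ref{th:fk} and Theorem~\ref{th:fu}(i)--(ii) then apply with~\eqref{eq:star} in place of Lemma~\ref{lem:sep}. For Theorem~\ref{th:poly}(iii), use $e_0=\Efa(\Phi|\cdot)$ and $e_t=\min\{E_{\beta,t}(\Phi|\cdot),e_t^*\}$.

Let $E_0:=16\log(Md)$. If $M-t<96(E_0+1)$, then $2^M=(Md)^{O(1)}$ and we take $\cL_t^*=\cS(t)$. Assume from now on that $M-t\ge96(E_0+1)$, so that in particular $E_0\ge48$. We take the union of the two lists built below, neither of which depends on $P$. To verify~\eqref{eq:star}, write $E:=e^*_t(P)$ and let $c_i$ be the $i$-th term of $D(\bQ\|\bP_\cB)$. Thus $\sum_ic_i<E$.

\subsubsection{The Case $E\le E_0$}
Let $r$ be the least positive integer with $r\log\frac{M-t}{32r}\ge E_0$, and set $w:=(M-t)/(8r)$. The integer $\lceil E_0\rceil$ satisfies this inequality, so $r\le\lceil E_0\rceil$ and $w/4\ge3$. Minimality gives $r\log(w/4)\le E_0+\log M$. Define
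\[
J(U,V):=\min_R\{D(U\|R)+wD(V\|R)\},
\]
where the minimum is attained at $R=(U+wV)/(1+w)$. For each $l\in[M]$, let $\cC_l$ index the $t$ largest values $J(Q_i,Q_l)$. List all sets in $\cS(t)$ within distance $4r$ of some $\cC_l$. Since $eM/(4r)\le16e\,(w/4)\le(w/4)^5$, their number is at most
\[
M\big(eM/(4r)\big)^{4r}\le Me^{20(E_0+\log M)}=(Md)^{O(1)}.
\]

Choose $l\notin\cB$ with $c_l<E/(M-t)$ and put $\alpha:=E/r$. Then $e^\alpha\le w/4$ and $2wc_l<\alpha/4$. For $j\notin\cB$, the choice $R=\PN$ gives
\begin{equation}\label{eq:Jup}
J(Q_j,Q_l)\le c_j+wc_l.
\end{equation}
Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=e^{-\alpha/2}$. Since $\alpha\le2b$, we have $\theta(\PA,\PN)\ge\vartheta$. For any $R$, put $\xi:=\theta(R,\PN)$, so that $\theta(\PA,R)\ge\vartheta-\xi$. The tangent at $\vartheta$ to the convex function $-2\log\cos$ gives $2b(\PA,R)\ge\alpha-2\xi\tan\vartheta$. Together with~\eqref{eq:angle}, this shows that for $i\in\cB$,
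\begin{align}
c_i+J(Q_i,Q_l)+wc_l&\ge\min_R\{2b(\PA,R)+2w\,b(R,\PN)\}\ge\min_{\xi\ge0}\{\alpha-2\xi\tan\vartheta+w\xi^2\}\nonumber\\
&=\alpha-\frac{e^\alpha-1}w\ge\frac{3\alpha}4.\label{eq:Jlow}
\end{align}
The last step uses $e^\alpha-1\le\alpha e^\alpha$.

Match the indices $i\in\cB\setminus\cC_l$ with the indices $j\in\cC_l\setminus\cB$. Each matched pair has $J(Q_i,Q_l)\le J(Q_j,Q_l)$. By~\eqref{eq:Jup} and~\eqref{eq:Jlow}, it therefore has $c_i+c_j>\alpha/2=E/(2r)$. There are fewer than $2r$ pairs, so $\cB$ is listed.

\subsubsection{The Case $E>E_0$}
Start from the empty set and the sets $\{x:Q_l(x)\ge1/m\}$ with $l\in[M]$ and $m\in\{t,M-t\}$. For every $\cK\subseteq\cX$ within distance $15$ of one of them, form $\{i:Q_i(\cK)\ge1/2\}$ and its complement. List all sets in $\cS(t)$ within distance $15$ of either. This takes $(Md)^{O(1)}$ operations.

Put $\delta:=e^{-E/4}$. Since $E\le2b$,
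\[
\PA(\cZ^c)+\PN(\cZ)=\sum_x\min\{\PA(x),\PN(x)\}\le e^{-b}\le\delta^2.
\]
By the definition of $e_t^*$, either $\min I_{\rm A}\ge E/2$ or $\min I_{\rm N}\ge E/2$. In the first case, select the group of outliers and set $(R,\cY,m):=(\PA,\cZ,t)$. Otherwise, select the nominal group and set $(R,\cY,m):=(\PN,\cZ^c,M-t)$.

Let $\cK:=\{x\in\cY:R(x)\ge\delta\}$. Every symbol outside $\cK$ has $R(x)<\delta$, so $R(\cK^c)\le d\delta\le e^{-3E/16}$. The law of the other group gives $\cK$ mass at most $\delta^2$. Consider an index at which $\{i:Q_i(\cK)\ge1/2\}$ differs from the selected group. Its $Q_i$ puts mass at least $1/2$ on a set of true probability at most $e^{-3E/16}$. By data processing, $c_i\ge3E/32-\log2\ge E/16$. Hence there are at most $15$ such indices. It remains to show that this $\cK$ is enumerated.

Let $z:=E/(4m)$. For $x\in\cK$, the choice of group gives $-(m-1)\log R(\cY\setminus\{x\})\ge E/4$. Therefore
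\[
R(x)\ge1-\delta^2-e^{-z}\ge\tfrac12\min\{z,1\}.
\]
Here we used $1-e^{-z}\ge0.63\min\{z,1\}$, $\min\{z,1\}\ge1/M$ and $\delta^2\le M^{-8}$. If $z\ge1$, then $|\cK|\le2$, and $\cK$ is enumerated from the empty set.

If $z<1$, choose $l$ in the selected group with $D(Q_l\|R)<E/m=4z$. Let $\hat\cK:=\{x:Q_l(x)\ge1/m\}$. For $x\in\cK\setminus\hat\cK$, we have $Q_l(x)/R(x)\le8/E\le1/6$, so
\[
\phi(Q_l(x),R(x))\ge R(x)\,\phi(1/6,1)\ge z/4.
\]
For $x\in\hat\cK\setminus\cK$, we have $R(x)<\delta$, so
\[
\phi(Q_l(x),R(x))\ge\frac1m\Big(\frac E4-\log m-1\Big)\ge z/4.
\]
These terms sum to less than $4z$. Hence $\cK$ is within distance $15$ of $\hat\cK$, which proves~\eqref{eq:star}.

\subsection{Proof of Theorem~\ref{th:su} (Sequential Test with Unknown Number of Outliers)}\label{app:su}
\subsubsection{Expected Stopping Time}
Use the typical times of Appendix~\ref{app:sk}, now allowing $\cB=\emptyset$. At a typical time, the argument there gives $\cC\subseteq\cB$ and $\|\bQ-\bQ^\cC\|_\infty\le6\epsilon_k$. The forced mode therefore stops, and~\eqref{eq:tau} holds for all $n\ge2$. Under the null hypothesis, $\cC=\emptyset$, so both modes stop with $\Hr$.

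Now let $\bP_\cB\in\Theta$. At every sufficiently large typical time, $\cC=\cB$ and $\|\bQ^\cB-\bP_\cB\|_\infty\le\epsilon_k$. Since $\Theta$ is open, $\bQ^\cB\in\Theta$ for large $k$, and both modes stop with $\rH_\cB$. Time $n-1$ is typical with probability tending to one. Together with~\eqref{eq:tau}, this proves reliability at every $\bP_\emptyset$ and every $\bP_\cB\in\Theta$.

\subsubsection{Achievability}
The output $\rH_\cC$ requires the types to be within $6\epsilon_k$ of $\cW_\cC\cap\Theta$. By~\eqref{eq:near}, $\Efa\ge\Efa^*$ and $E_{\beta,t}\ge E^*_{\beta,t}$ in both modes. In part (ii), $\Efa^*\ge\lambda$ by~\eqref{eq:pyth}.

In part (i), the output $\Hr$ requires the types to be within $6\epsilon_k$ of $\cW_\emptyset$. In part (ii), it requires them to be within $6\epsilon_k$ of $\{\rG_\emptyset\le\lambda\}$. The divergences of these sets from $\bP_\cB$ are $F(t,M-t)$ and $\Lambda_t(P,\lambda)$, so~\eqref{eq:near} gives the false reject bounds.

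If $\cC\in\cS\setminus\{\cB\}$, then $\cC$ is also different from $[M]\setminus\cB$. Thus $\cC$ or its complement contains both an outlier and a nominal sequence. It follows that $D(\cW_\cC\|\bP_\cB)\ge F(1,1)=2b$, and so $E^*_{\beta,t}\ge2b$.

\subsubsection{Converse}
Suppose a test is reliable at $\bP'_\cC$, where $P'\in\Pi$ and $\cC\in\cS\cup\{\emptyset\}$. The set of decisions that are wrong under $\bP'_\cC$ is excluded there. By Lemma~\ref{lem:conv}, under any $\bR$ with full support, the probability of the remaining decision has exponent at most $D(\bP'_\cC\|\bR)$.

Since $\Theta$ is open, the tuples $\bP'_\cC\in\Theta$ are dense in $\cW_\cC\cap\Theta$. Taking $\bR=\bP_\emptyset$ and $\bR=\bP_\cB$ gives $\Efa\le\Efa^*$ and $E_{\beta,t}\le E^*_{\beta,t}$. The tuples $\bP'_\emptyset$ are dense in $\cW_\emptyset$, which gives $E_{\zeta,t}\le F(t,M-t)$. The false reject converse in part (ii) is Theorem~\ref{th:fu}(i).

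\end{document}
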